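# One Sample per Action: The Branching Factor of Zero-Sum Markov Games with Unequal Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a recursive sampling algorithm for finite-horizon two-person zero-sum Markov games with simultaneous moves and an arbitrary state space. Let $H$ be the horizon and $|A|\ge|B|$ the numbers of actions. For every $\eta\in(0,1/2]$, the algorithm estimates the equilibrium value with root-mean-square error $\epsilon$ from at most $((1+\eta)|A|+C_\eta|B|)^H(4/\epsilon)^p$ simulator calls on average, where $C_\eta$ and $p$ depend only on $\eta$. We also show that every algorithm needs $\frac13(|A|+(|B|-1)/4)^H$ calls when $\epsilon<1/(2H)$. Hence, as $|A|$ grows, the optimal base of the exponential is $(1+o(1))|A|$ if and only if $|B|=o(|A|)$. In that range, random transitions and a randomizing opponent leave the base asymptotically equal to that of deterministic single-player search.

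**Index Terms**

Markov game, Markov decision process, adaptive sampling, multi-armed bandit, sample complexity

## I. INTRODUCTION

Consider a two-person zero-sum Markov game (MG) with horizon $H$, state set $X$, finite action sets $A$ and $B$, and one-stage rewards in $[0,1/H]$. The game is accessible only through a simulator, and the task is to estimate its equilibrium value $V_0^*(x)$ at one state, at a cost that does not depend on $X$. Exchanging the players and replacing each reward $R$ by $1/H-R$ if necessary, we assume $|A|\ge|B|$. A Markov decision process (MDP) is the case $|B|=1$.

Chang, Hu, Fu, and Marcus [8] solve this problem by letting two copies of Exp3 [2] play against each other at every sampled state. With $T$ rounds per state and $J$ successors per round, their algorithm makes on the order of $(JT)^H$ simulator calls. Their Theorem 4.1 bounds its bias, relative to the value of a sample average approximation of the game, by $O(H\sqrt{|A|\ln|A|/T})$. To make this bound equal to $\epsilon$, each stage must multiply the cost by a factor of order $JH^2|A|\ln|A|/\epsilon^2$. We call the per-stage factor the *branching factor*.

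Multilevel Monte Carlo methods have since removed $H$ and $\epsilon$ from the branching factor for MDPs [3], [4]. They still spend several recursive evaluations on each action, and any such overhead is raised to the power $H$. Exhaustive search of a deterministic MDP, by comparison, has branching factor $|A|$.

We determine when the factor $|A|$ is asymptotically attainable in an MG. Theorem 3.1 gives root-mean-square error $\epsilon$, relative to the value of the original game, from at most

$$
\big((1+\eta)|A|+C_\eta|B|\big)^H(4/\epsilon)^{p}\tag{1}
$$

expected calls, with $p$ and $C_\eta$ depending only on $\eta$. Theorem 4.1 shows that

$$
\tfrac13\big(|A|+(|B|-1)/4\big)^H\tag{2}
$$

calls are necessary for $\epsilon<1/(2H)$. Thus, for large $|A|$, the leading constant of the optimal branching factor is one exactly when $|B|=o(|A|)$.

The algorithm separates a cheap estimate of the value from an expensive *flag*, which reports that the estimate may be too low. A flag that is raised often certifies a value well above the estimate. If this happens for many actions, a small random sample of actions detects it and raises the estimate at the parent state. Otherwise, most actions can be dismissed after one flag each.

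The improvement concerns long horizons. The exponent $p$ and the constant $C_\eta$ are large, so (1) does not improve the rates known for fixed $H$ and $\epsilon\to0$. For $|A|=|B|$, both bounds apply, but they leave the leading constant undetermined.

Section II develops two one-stage tools. Section III constructs and analyzes the recursive algorithm, Section IV proves the lower bound, and Section V lists open questions. The letter $C$ denotes absolute constants whose values may change between occurrences, and $y_+=\max\{y,0\}$.

## II. SAMPLING ALGORITHMS FOR ONE-STAGE PROBLEMS

We say that an unknown number $\mu$ has *price* $\rho$ if we have a procedure that makes at most one simulator call on average and returns $Y$ with $E[Y]=\mu$ and $E[Y^2]\le\rho$. Three rules follow from the definition.

- **(P1)** An unbiased estimator with second moment at most $\sigma^2$ and expected cost at most $c$, where $c\ge1$, gives price $c\sigma^2$. Run it with probability $1/c$ and multiply its output by $c$; otherwise return zero.
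- **(P2)** A finite sum of numbers with prices $\rho_j$ has price $(\sum_j\sqrt{\rho_j})^2$. Select one term with probability proportional to $\sqrt{\rho_j}$ and divide its estimate by that probability.
- **(P3)** A known convex combination of numbers of price $\rho$ has price $\rho$. Select one term according to its weight.

Let $M$ be a payoff matrix with row set $I$, column set $I'$, and value $\operatorname{val}(M)$, where the row player maximizes. Suppose that every entry of row $a$ has a known price $\rho_a\ge1$. Figure 1 estimates the value by bandit self-play, as in [2], [8], [14]. It combines the square-root potential of [1], [24] with truncation [6] and an optimistic bonus of the Exp3.P type [2].

> **Solve**
>
> **Input:** $M$, prices $\rho_a$, tolerance $\delta\in(0,1]$.
>
> **Initialization:** Set $\Pi=\sum_a\rho_a+|I'|\max_a\rho_a$, $T=\lceil14\cdot118^2\,\Pi/\delta^2\rceil$, $\Gamma=\sqrt{T\Pi}$, and $G_a=0$ for $a\in I$.
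>
> **For each** $t=1,\dots,T$:
>
> - Find $\nu>\max_aG_a$ with $\sum_aT\rho_a/(\nu-G_a)^2=1$. Set $D_a=\nu-G_a$ and $\alpha_t(a)=T\rho_a/D_a^2$.
> - Independently draw $a_t\sim\alpha_t$ and $b_t\sim\beta_t$, and obtain a fresh estimate $Y_t$ of $M(a_t,b_t)$.
> - For each $a$, set $z_a=Y_t\mathbf 1\{a_t=a\}/\alpha_t(a)$, $q_a=\rho_a/\alpha_t(a)$, and $k_a=\min\{D_a,\Gamma\}/6$.
> - Let $\bar z_a$ be the projection of $z_a$ onto $[-k_a,k_a]$. Add $g_a=\bar z_a+2\min\{q_a/k_a,k_a\}$ to $G_a$.
>
> The column player maintains $\beta_t$ by the same rules, with payoff $-Y_t$ and price $\max_a\rho_a$ for every column.
>
> **Output:** One run produces $v^+=\max_aG_a/T$ and $\beta=T^{-1}\sum_t\beta_t$. Make five independent runs and return, as $(v,\beta)$, the pair from the run with the median $v^+$.

Fig. 1. Self-play for a matrix with unequal row prices

*Lemma 2.1:* Solve makes at most $C\Pi/\delta^2$ calls on average, and

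$$
E[(v-\operatorname{val}(M))^2]\le\delta^2,\qquad
E\exp\Big(\frac{(M\beta)_a-v}{\delta}\Big)\le5\quad\text{for every }a\in I.\tag{3}
$$

*Proof:* The expected cost is at most $5T$. Consider one run. Put $\delta_0=\Gamma/T$, let $E_t$ denote expectation given the rounds before $t$, and write $\mu_a=(M\beta_t)_a$. Then $E_tz_a=\mu_a$, $E_tz_a^2\le q_a$, and $|\bar z_a-z_a|\le z_a^2/k_a$.

We claim that $E_t\exp((\mu_a-g_a)/\Gamma)\le1$. Both $D_a$ and $\Gamma$ are at least $\sqrt{T\rho_a}$, and $T\ge36$, so $k_a\ge\sqrt{\rho_a}\ge\mu_a$. If $q_a>k_a^2$, then $g_a\ge k_a$ and the claim follows. Otherwise, the inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives

$$
E_te^{-\bar z_a/\Gamma}\le\exp\Big(-\frac{\mu_a}{\Gamma}+\frac{q_a}{k_a\Gamma}+\frac{q_a}{\Gamma^2}\Big)\le\exp\Big(\frac{-\mu_a+2q_a/k_a}{\Gamma}\Big),
$$

which is again the claim. Iterating over the rounds yields

$$
E\exp\big(((M\beta)_a-v^+)/\delta_0\big)\le1.\tag{4}
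$$

Average (4) over a fixed optimal mixed action of the row player. Convexity and $y_+\le e^y$ then give $E(\operatorname{val}(M)-v^+)_+\le\delta_0$.

For the other direction, define

$$
\Phi(G)=\min_{\nu>\max_aG_a}\Big\{\nu+\sum_a\frac{T\rho_a}{\nu-G_a}\Big\}.
$$

The minimizer is the $\nu$ of Figure 1. Also, $\Phi(0)\le2\Gamma$ and $\Phi(G)\ge\max_aG_a$. Since $g_a\le3k_a\le D_a/2$, the same $\nu$ is feasible after the update, and

$$
\Phi(G+g)-\Phi(G)\le\sum_a\alpha_t(a)\Big(g_a+\frac{g_a^2}{D_a-g_a}\Big)\le Y_t+Z_t,
$$

where

$$
Z_t=\sum_a\alpha_t(a)\Big(\frac{z_a^2+2q_a}{k_a}+\frac{2g_a^2}{D_a}\Big)\ge0.
$$

Because $\min\{q_a/k_a,k_a\}^2\le q_a$, we have $E_tg_a^2\le10q_a$. By Cauchy–Schwarz, $\sum_a\rho_a/D_a=\sum_a\sqrt{\rho_a\alpha_t(a)/T}\le\delta_0$. Therefore

$$
E_tZ_t\le\sum_a\rho_a\Big(\frac{18}{\Gamma}+\frac{38}{D_a}\Big)\le56\delta_0.
$$

Summing over $t$ gives $E(v^+-\bar Y)_+\le58\delta_0$, where $\bar Y=T^{-1}\sum_tY_t$.

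Let $-v^-$ be the column player's counterpart of $v^+$. The same arguments give $E(v^--\operatorname{val}(M))_+\le\delta_0$ and $E(\bar Y-v^-)_+\le58\delta_0$. Hence $E|v^+-\operatorname{val}(M)|\le118\delta_0$.

The median errs by more than $y$ only if three of the five runs do, which has probability at most $10(118\delta_0/y)^3$. Integration bounds its mean squared error by $14(118\delta_0)^2\le\delta^2$. Finally, (4) remains true with $\delta\ge\delta_0$ in place of $\delta_0$, by Jensen's inequality. Summing it over the five runs completes the proof of (3). ■

The second tool is a one-sided sequential test. Its analysis uses two classical facts about random walks, time reversal and Wald's identity [10, Ch. XII].

*Lemma 2.2:* Let $F_1,F_2,\dots\in[0,1]$ be i.i.d. with mean $h$. For a real number $d$, put $S_k=\sum_{j\le k}(F_j-d)$ and $\tau=\inf\{k\ge1:S_k\le0\}$. Then

1. $\Pr(\tau=\infty)\ge\min\{1,h-d\}$;
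2. if $h<d$, then $E\tau\le d/(d-h)$.

*Proof:* If $d<0$, then $\tau=\infty$. Suppose $d\ge0$. The running maximum of $S_0=0,S_1,\dots$ grows by at most one at each strict record. By time reversal, a strict record occurs at time $k$ with probability $\Pr(\tau>k)$. Thus

$$
n(h-d)\le E\max_{0\le k\le n}S_k\le\sum_{k=1}^n\Pr(\tau>k).
$$

Dividing by $n$ and letting $n\to\infty$ proves the first part. For the second, $S_{\tau\wedge n}\ge-d$, so Wald's identity gives $(d-h)E[\tau\wedge n]\le d$. ■

## III. RECURSIVE SCREENING FOR MARKOV GAMES

### A. Background

We use the simulation model of [8]. A call with input $(x,a,b)$ draws a fresh $w\sim U(0,1)$ and returns the reward $R(x,a,b,w)\in[0,1/H]$ and the next state $x'=f(x,a,b,w)$. Both functions are measurable. The maximizer chooses $a\in A$, and the minimizer simultaneously chooses $b\in B$. The equilibrium values lie in $[0,1]$ and satisfy $V_H^*=0$ and

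$$
V_i^*(x)=\operatorname{val}\big(Q_i^*(x,\cdot,\cdot)\big),\qquad
Q_i^*(x,a,b)=E\big[R(x,a,b,w)+V_{i+1}^*(x')\big].
$$

### B. The Recursive Screening Algorithm

Fix an integer $m$, larger than a sufficiently large absolute constant, and set

$$
p=\lceil21m\ln m\rceil,\qquad r=4^{-p},\qquad\gamma=1+9/m^2,\qquad n=\lceil r|A|\rceil,
$$

$$
\lambda=(1+10/m)\gamma^p|A|,\qquad N_i=m^{20}\lambda^{H-i}.
$$

Note that $2^p\ge(1+1/m)^p\ge m^{20}$ and $\ln(1/r)=O(m\ln m)$. Until Theorem 3.1, we assume that

$$
|B|\le r^8|A|.\tag{5}
$$

For each stage $i$, state $x$, and resolution $\Delta>0$, we define two randomized procedures. $\mathrm{Base}_i(x,\Delta)$ returns a real number $P$, and $\mathrm{Flag}_i(x,\Delta)$ returns $F\in[0,1]$. We will prove that

$$
EP+\frac{\Delta}{4}EF\ \le\ V_i^*(x)\ \le\ EP+\Delta+\frac{\Delta}{m}EF,\tag{6}
$$

$$
E[(P-V_i^*(x))^2]\le4\Delta^2,\tag{7}
$$

$$
E[\text{calls of Base}]\le m^{-10}N_i\Delta^{-p},\qquad E[\text{calls of Flag}]\le N_i\Delta^{-p}.\tag{8}
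$$

The two coefficients of $EF$ in (6) differ by the large factor $m/4$. This gap is what will make repeated sampling of an action rare.

If $i=H$ or $\Delta\ge1$, both procedures return zero without a call, and (6)–(8) hold. For fixed $i<H$ and $x$, and any $s>0$, define the $A\times B$ matrices

$$
\ell_s(a,b)=E\big[R(x,a,b,w)+\mathrm{Base}_{i+1}(x',s)\big],\qquad
h_s(a,b)=E\big[\mathrm{Flag}_{i+1}(x',s)\big],
$$

and $L_s=\ell_s+(s/4)h_s$. The expectations include the randomness of the procedures. These matrices are never computed. Solve accesses their entries through the estimators and prices of Lemma 3.1 below. Figure 2 gives the remaining definitions, and every recursive call uses fresh randomness.

> **Input:** stage $i<H$, state $x$, resolution $\Delta<1$.
>
> **Initialization:** Set $s=\Delta/\gamma$, $u=s/m$, and $\delta=s/m^4$.
>
> **Base**
>
> 1. Draw $n$ actions independently and uniformly from $A$. Form $M$ from all rows of $L_{s+u}$ together with the $n$ sampled rows of $L_s$.
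> 2. Obtain $(v,\beta)$ from Solve on $M$ with tolerance $\delta$.
>
> **Output:** $P=v-2\delta$.
>
> **Flag**
>
> 1. Run Base and retain its pair $(v,\beta)$.
> 2. For each $a\in A$, run Solve with tolerance $\delta$ on the $1\times1$ matrix $-(\ell_s\beta)_a$. Call the returned value $-\hat\ell_a$, and set $d_a=(v-\hat\ell_a)/u+3/m$.
> 3. For each $a\in A$, generate flags $F_1,F_2,\dots$ as follows: draw $b\sim\beta$, simulate $x'$ from $(x,a,b)$, and call $\mathrm{Flag}_{i+1}(x',s)$. Dismiss $a$ at the first $k$ with $F_1+\dots+F_k\le kd_a$. If $a$ survives $r^{-2}$ flags, stop and put it in the set $K$.
> 4. If $|K|>n$, return $F=0$. Otherwise form $M'$ from all rows of $L_{s+u}$ together with the rows of $L_{s/2}$ indexed by $K$. Obtain a value $v'$ from Solve on $M'$ with tolerance $\delta$.
>
> **Output:** $F$, the projection of $4(v'-v)/\Delta$ onto $[0,1]$.

Fig. 2. Recursive screening

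### C. Analysis of Recursive Screening

Write $V=V_i^*(x)$ and $Q=Q_i^*(x,\cdot,\cdot)$. Inequalities between matrices are entrywise.

*Lemma 3.1:* Suppose that (6)–(8) hold at stage $i+1$. Then, for every $s>0$,

$$
Q\le\ell_s+s+\frac smh_s,\qquad Q-s\le L_s\le Q.\tag{9}
$$

The entries of $\ell_s$ have price $C\max\{1,m^{-10}N_{i+1}s^{2-p}\}$, and those of $L_s$ have price $C\max\{1,N_{i+1}s^{2-p}\}$.

*Proof:* Averaging (6) over $x'$ and using $m\ge4$ gives (9). If $s\ge1$, both matrices equal the mean reward, which has price one.

Let $s<1$ and $s_j=2^js$. Since Base returns zero at resolutions of at least one,

$$
\ell_s(a,b)=E[R]+\sum_{j\ge0:\ s_j<1}E\big[\mathrm{Base}_{i+1}(x',s_j)-\mathrm{Base}_{i+1}(x',2s_j)\big].
$$

Estimate the $j$th difference using one common successor $x'$. By (7), the estimate has second moment at most $36s_j^2$. By (8), its expected cost is at most $3m^{-10}N_{i+1}s_j^{-p}$. Rule (P1) gives price $108m^{-10}N_{i+1}s_j^{2-p}$. The square roots of these prices decrease geometrically with ratio at most $1/2$, so (P2) proves the claim for $\ell_s$.

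One successor and one flag give price $N_{i+1}s^{2-p}$ for $(s/4)h_s(a,b)$. Another application of (P2) proves the claim for $L_s$. ■

*Lemma 3.2:* Under (5), statements (6)–(8) hold for all $i$, $x$, and $\Delta$.

*Proof:* We use backward induction on $i$. Assume the statements at stage $i+1$, and let $\Delta<1$. Put $\xi=|v'-\operatorname{val}(M')|$ if $|K|\le n$, and $\xi=0$ otherwise. Lemma 2.1 gives $E\xi\le\delta$. Let $\mathcal G$ denote the information produced by the first two steps of Flag. Given $\mathcal G$, the flags for action $a$ are i.i.d. with mean $\bar h_a=(h_s\beta)_a$.

*Step 1: Proof of (7) and of the left inequality in (6).* By (9), every row of $M$ or $M'$ is dominated by a row of $Q$, so both values are at most $V$. Since $M$ contains $L_{s+u}$, we also have $\operatorname{val}(M)\ge V-s-u$. The root-mean-square error of $P$ is therefore at most $s+u+3\delta\le2\Delta$, which is (7).

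Whenever $F>0$, we have $v+\Delta F/4\le v'$. Thus, in all cases,

$$
P+\Delta F/4\le V+|v-\operatorname{val}(M)|+\xi-2\delta.
$$

Taking expectations proves the left inequality in (6).

*Step 2: Most actions are dismissed quickly.* Call $a$ *ordinary* if

$$
(L_s\beta)_a\le v+u/m\quad\text{and}\quad\hat\ell_a\le(\ell_s\beta)_a+u/m.\tag{10}
$$

Since $u/m=m^2\delta$, (3) shows that the second condition fails with probability at most $5e^{-m^2}$. The same bound holds for the first condition at each of the $n$ actions sampled by Base.

To pass from the sample to all of $A$, we use the following theorem [23, Theorem 8.3.23]. For a class of sets of VC dimension $d\ge1$, the expected maximum deviation between probabilities and their frequencies in $n$ i.i.d. draws is at most $C\sqrt{d/n}$.

The matrix $L_s$ is deterministic. The sets $\{a:(L_sy)_a>t\}$, with $y\in\mathbb R^B$ and $t\in\mathbb R$, are cut out by half-spaces, so their VC dimension is at most $|B|+1$. By (5), the expected fraction of actions that are not ordinary is at most

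$$
10e^{-m^2}+C\sqrt{(|B|+1)/n}\le10e^{-m^2}+Cr^{7/2}\le r^3.
$$

For an ordinary action, (10) and $L_s=\ell_s+(s/4)h_s$ imply

$$
d_a\ge\frac m4\bar h_a+\frac1m.
$$

By Lemma 2.2, its test, even without truncation, has conditional expected length at most $(1-4/m)^{-1}\le1+8/m\le2$. By Markov's inequality, the action enters $K$ with conditional probability at most $2r^2$. Any other action uses at most $r^{-2}$ flags. Consequently,

$$
E[\text{number of flags drawn}]\le(1+8/m+r)|A|,\qquad
\Pr(|K|>n)\le\frac{(2r^2+r^3)|A|}{n}\le3r.\tag{11}
$$

*Step 3: Proof of the right inequality in (6).* Fix an optimal mixed action $\alpha^*$ of the maximizer in $Q$, and define

$$
W=\sum_{a\in K}\alpha^*(a),\qquad e=\frac{V-s-v}{u},\qquad e_a=\frac{(Q\beta)_a-s-v}{u}.
$$

Optimality gives $\sum_a\alpha^*(a)e_a\ge e$. Put

$$
\zeta_a=\frac3m+\frac{|\hat\ell_a-(\ell_s\beta)_a|+((L_{s+u}\beta)_a-v)_+}{u}.
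$$

By (3) and $y_+\le\exp(y)$, we have $E\zeta_a\le3/m+6/m^3$.

The first inequality in (9) gives $e_a-\zeta_a\le\bar h_a-d_a$. The inequality $Q\le L_{s+u}+s+u$ gives $e_a-\zeta_a\le1$. Lemma 2.2 therefore yields $\Pr(a\in K\mid\mathcal G)\ge e_a-\zeta_a$, and so

$$
E[W\mid\mathcal G]\ge e-\sum_a\alpha^*(a)\zeta_a.\tag{12}
$$

Suppose that $|K|\le n$. In $M'$, the maximizer can play $\alpha^*$, using the row from $L_{s/2}$ for each $a\in K$. By (9),

$$
\operatorname{val}(M')\ge V-(1-W)(s+u)-Ws/2\ge V-s-u+Ws/2.
$$

If also $e>0$, then $v'-v\ge Ws/2-u-\xi$. Using $s\le\Delta\le2s$ and $0\le W\le1$, we obtain, in all cases,

$$
F\ge W\mathbf 1\{e>0\}-\mathbf 1\{|K|>n\}-4(u+\xi)/s.
$$

The event $\{e>0\}$ is determined by $\mathcal G$. Hence (11) and (12) give

$$
EF\ge E[e]-\frac3m-\frac6{m^3}-3r-\frac4m-\frac4{m^4}\ge E[e]-\frac8m.
$$

Multiply by $u$ and substitute $Ev=EP+2\delta$. This gives

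$$
V\le EP+s\Big(1+\frac8{m^2}+\frac2{m^4}\Big)+uEF\le EP+\Delta+\frac\Delta mEF.
$$

*Step 4: Proof of (8).* Put $c=N_{i+1}s^{-p}$. Then $c\ge s^2c\ge m^{20}$ and

$$
N_i\Delta^{-p}=(1+10/m)|A|c.
$$

By Lemma 3.1, the entries of $L_{s+u}$ have price $Cm^{-20}s^2c$, and those of $L_s$ and $L_{s/2}$ have price $C2^ps^2c$. Also, $n+|B|\le3r|A|$. By Lemma 2.1, solving either $M$ or $M'$ has expected cost at most

$$
Cm^8c\big(m^{-20}|A|+2^p(n+|B|)\big)\le Cm^{-12}|A|c.
$$

This proves the bound for Base.

By Lemma 3.1 and (P3), each $(\ell_s\beta)_a$ has price $Cm^{-10}s^2c$. All the estimates $\hat\ell_a$ together therefore cost at most $Cm^{-2}|A|c$. Given the past, each flag drawn has expected cost at most $1+c$. By (11), the total expected cost of Flag is at most

$$
Cm^{-2}|A|c+(1+8/m+r)|A|(1+c)\le(1+10/m)|A|c.
$$

This completes the induction. ■

*Theorem 3.1:* For every $\eta\in(0,1/2]$ there is an integer $p\le C\eta^{-1}\ln^2(1/\eta)$ with the following property. For all finite action sets with $|A|\ge|B|$, all $H\ge1$, and all $\epsilon\in(0,1)$, there is an algorithm that, for every game and every $x\in X$, returns $\hat V$ with

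$$
E[(\hat V-V_0^*(x))^2]\le\epsilon^2,
$$

and whose expected number of simulator calls is at most

$$
\lambda_\eta^H(4/\epsilon)^p,\qquad\text{where }\ \lambda_\eta=(1+\eta)\max\{|A|,\,4^{8p}|B|\}.
$$

In particular, (1) holds with $C_\eta=2\cdot4^{8p}$.

*Proof:* We have

$$
(1+10/m)\gamma^p\le\exp(10/m+9p/m^2)\le1+C(\ln m)/m.
$$

Taking $m$ to be a sufficiently large multiple of $\eta^{-1}\ln(1/\eta)$, rounded up, makes this at most $1+\eta$ and gives the stated bound on $p$.

If (5) fails, duplicate actions of the maximizer until there are $4^{8p}|B|$ of them. This changes no value. In either case, $\lambda\le\lambda_\eta$.

Let $\hat V=\mathrm{Base}_0(x,\epsilon/2)$. By Lemma 3.2, its mean squared error is at most $\epsilon^2$ and its expected cost is at most $m^{10}\lambda^H(2/\epsilon)^p$. Since $m^{10}\le2^p$, the result follows. ■

The same branching factor suffices for playing the game.

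*Corollary 3.1:* Each player has a randomized Markov policy that guarantees $V_0^*(x)$ to within $\epsilon$, from every state and against every opponent, and that uses at most $C\lambda_\eta^H(8H/\epsilon)^p$ expected calls per decision.

*Proof:* At stage $i$ and state $x$, the minimizer runs Solve on $L_s$ with $s=\delta=\epsilon/(4H)$ and draws an action from $\beta$. That action has distribution $\bar\beta=E\beta$. By (3), (9), and Jensen's inequality,

$$
(Q\bar\beta)_a\le s+Ev+\delta\ln5\le V+\epsilon/H\quad\text{for all }a.
$$

The maximizer applies Solve to $-L_s^{\top}$ and similarly guarantees $V-\epsilon/H$ against every column of $Q$. Backward induction adds these errors over the $H$ stages. By Lemmas 2.1 and 3.1, a decision costs at most $Cm^{20}\lambda^Hs^{-p}$, and $m^{20}\le2^p$. ■

### D. Related Work

Sampling bounds independent of the state space originate with sparse sampling, for MDPs [16] and for games [17]. As in [8], their branching factors grow polynomially in $1/\epsilon$. Asymptotic convergence of regret-based tree search with simultaneous moves is studied in [18]. TrailBlazer [13] has instance-dependent guarantees for MDPs, and SmoothCruiser [12] has polynomial cost for entropy-regularized problems.

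For nested expectations of fixed depth, [21] and [22] obtain accuracy exponents arbitrarily close to two, with constants that depend on the depth. Beck *et al.* [3] apply multilevel differences to discounted Bellman equations. Building on their method, Belomestny [4] evaluates $H$ stages of a two-action MDP with $\exp(O(H+\ln(1/\epsilon)))$ calls. This is the published bound closest in form to (1) that we know, and its explicit estimates give the base $2^{14}$. In [5], he obtains a factor close to $|A|$ per deterministic step, under continuity assumptions on the random part of the transitions. Theorem 3.1 needs no continuity and allows an opponent who moves simultaneously.

Several ingredients are borrowed. The telescoping sum in Lemma 3.1 is multilevel Monte Carlo [11], [3], with the random level selection of [19]. Solving a problem on sampled constraints and then collecting the few violated ones follows Clarkson [9]. Abandoning a candidate when a random walk first turns unfavorable also appears in the search for a biased coin [7]. What we add is the asymmetric invariant (6) and its restoration through a matrix game, at a cost close to one recursive flag per row.

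## IV. A LOWER BOUND FOR SIMULTANEOUS MOVES

Let $\mathcal N(H,\epsilon)$ be the infimum of the worst-case expected number of calls, over algorithms that estimate $V_0^*(x)$ within $\epsilon$ with probability at least $2/3$ in every game with action sets $A$ and $B$. The games used below are deterministic. The bound therefore also covers algorithms that choose or reuse the random numbers $w$, as those of [8] do.

For $|B|=1$, the construction is the hidden-leaf example of [16]. The proof gives different weights to zeros and ones, following Saks and Wigderson [20], and tracks a distinguished leaf, as in lower bounds for recursive majority [15].

*Theorem 4.1:* If $\epsilon<1/(2H)$, then

$$
\mathcal N(H,\epsilon)\ge\tfrac13\kappa^H,\qquad\kappa=|A|+(|B|-1)/4.
$$

*Proof:* The states are the sequences of at most $H$ action pairs, and a transition appends the pair played. At each state $y$ of depth less than $H$, mark a pair $(a_y,b_y)$ independently and uniformly. Starting from a bit at the root, assign bits to all states by

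$$
z(y,a,b)=\begin{cases}1,&b\ne b_y,\\0,&b=b_y,\ a\ne a_y,\\z(y),&(a,b)=(a_y,b_y).\end{cases}
$$

A transition into a leaf pays that leaf's bit divided by $H$. All other rewards are zero. The matrix of bits below $y$ has a row of ones if $z(y)=1$ and a column of zeros if $z(y)=0$. By induction, the game has value $z(\text{root})/H$.

The *marked leaf* of $y$ is the leaf reached from $y$ by following marked pairs; a leaf is its own marked leaf. Say that $y$ is *hit* if the algorithm queries the transition into its marked leaf. Give $y$ weight $1$ if $z(y)=0$ and weight $1/2$ otherwise. Run the algorithm with root bit zero, and let $U_i$ be the total weight of the hit states at depth $i$. The number of calls is at least $U_H$.

Changing the root bit changes only the reward at the root's marked leaf, and it changes the value by $1/H>2\epsilon$. With a common random seed, the algorithm is correct on both games with probability at least $1/3$. On that event it must hit the root. Thus $EU_0\ge1/3$, and it remains to prove $EU_{i+1}\ge\kappa EU_i$.

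Fix $y$ at depth $i<H$. Condition on the seed and on all marks except that of $y$. This fixes $z(y)$ and the locations of the marked leaves of the children of $y$. The rewards at all other leaves are also fixed. The algorithm is now a deterministic procedure that reads entries of the bit matrix below $y$, an entry being read when the corresponding child is hit. Let $n_0$ and $n_1$ be the expected numbers of distinct zeros and ones read. Let $q$ be the probability of reading the marked entry, which is the probability of hitting $y$.

We need an elementary fact about search. Suppose that one of $k$ places is marked uniformly at random, and that the answers received before it is inspected do not depend on its location. A deterministic search then follows a fixed list of $j\le k$ places until it finds the mark. It succeeds with probability $j/k$, and the expected number of unmarked places it inspects is at least

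$$
\sum_{t=1}^j\Big(1-\frac tk\Big)\ge\frac{k-1}{2}\cdot\frac jk.\tag{13}
$$

Applied to the columns, (13) shows that on average at least $(|B|-1)q/2$ ones are read outside the marked column.

If $z(y)=0$, the matrix does not depend on $a_y$, so $n_0=|A|q$. Hence $n_0+n_1/2\ge\kappa q$.

If $z(y)=1$, condition also on $b_y$ and apply (13) within the marked column. This gives $n_0\ge(|A|-1)q/2$. The marked entry is itself a one, so $n_1\ge(|B|+1)q/2$. Hence

$$
n_0+\frac{n_1}{2}\ge\Big(\frac{|A|}2+\frac{|B|-1}4\Big)q\ge\frac{\kappa q}{2}.
$$

In both cases, the expected contribution of the children of $y$ to $U_{i+1}$ is at least $\kappa$ times that of $y$ to $U_i$. Averaging and summing over $y$ finishes the proof. ■

Define the *optimal branching factor* by

$$
\lambda^*=\limsup_{H\to\infty}\mathcal N\big(H,1/(4H)\big)^{1/H}.
$$

The tolerance here is a quarter of the largest one-stage reward. The next result holds equally for any tolerances $\epsilon_H<1/(2H)$ with $\ln(1/\epsilon_H)=o(H)$.

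*Theorem 4.2:* For all $|A|\ge|B|$ and $\eta\in(0,1/2]$,

$$
|A|+\frac{|B|-1}{4}\le\lambda^*\le(1+\eta)|A|+C_\eta|B|.
$$

If $t=|A|/|B|$ exceeds an absolute constant, then

$$
\lambda^*\le\Big(1+C\frac{(\ln\ln t)^2}{\ln t}\Big)|A|.
$$

Consequently, as $|A|\to\infty$, we have $\lambda^*/|A|\to1$ if and only if $|B|/|A|\to0$.

*Proof:* Theorem 3.1 and Chebyshev's inequality give $\mathcal N(H,\epsilon)\le\lambda_\eta^H(8/\epsilon)^p$, so $\lambda^*\le\lambda_\eta$. Theorem 4.1 gives $\lambda^*\ge\kappa$. For the second bound, take $\eta$ to be a sufficiently large multiple of $(\ln\ln t)^2/\ln t$. Then $4^{8p}\le t$, and so $\lambda_\eta=(1+\eta)|A|$. The last assertion follows from this bound and from $\lambda^*\ge\kappa$. ■

## V. CONCLUDING REMARKS

When one player has far fewer actions than the other, the sample size per action and stage can tend to one while the error is exponentially small in any $o(H)$ sequence. Our bounds count simulator calls only, and we have made no attempt to obtain practical constants.

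Two questions remain open. For large $|A|=|B|$, Theorem 4.2 places $\lambda^*/|A|$ between $5/4-o(1)$ and an absolute constant, and we do not know its limiting value. For $|B|=o(|A|)$, the relative excess $\lambda^*/|A|-1$ is at least $(|B|-1)/(4|A|)$, whereas our upper bound decays only logarithmically in $|A|/|B|$.

## REFERENCES

[1] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. Conf. on Learning Theory*, 2009.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, pp. 48–77, 2002.

[3] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, "Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems," *Applied Mathematics & Optimization*, vol. 91, art. 26, 2025.

[4] D. Belomestny, "The cost of solving a discounted Bellman equation at one state," arXiv:2612.24076, 2026.

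[5] D. Belomestny, "When does noise make optimal planning easier?" arXiv:2612.32437, 2026.

[6] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Trans. on Information Theory*, vol. 59, pp. 7711–7717, 2013.

[7] K. Chandrasekaran and R. Karp, "Finding a most biased coin with fewest flips," in *Proc. Conf. on Learning Theory*, 2014.

[8] H. S. Chang, J. Hu, M. C. Fu, and S. I. Marcus, "Nonstochastic multi-armed bandit approach to stochastic discrete optimization," manuscript.

[9] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, pp. 488–499, 1995.

[10] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[11] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, vol. 56, pp. 607–617, 2008.

[12] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko, "Planning in entropy-regularized Markov decision processes and games," in *Advances in Neural Information Processing Systems*, 2019.

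[13] J.-B. Grill, M. Valko, and R. Munos, "Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning," in *Advances in Neural Information Processing Systems*, 2016.

[14] S. Ito, H. Luo, T. Tsuchiya, and Y. Wu, "Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback," in *Proc. Conf. on Learning Theory*, 2025, pp. 2858–2892.

[15] T. S. Jayram, R. Kumar, and D. Sivakumar, "Two applications of information complexity," in *Proc. ACM Symp. on Theory of Computing*, 2003.

[16] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, pp. 193–208, 2002.

[17] M. Kearns, Y. Mansour, and S. Singh, "Fast planning in stochastic games," in *Proc. Conf. on Uncertainty in Artificial Intelligence*, 2000, pp. 309–316.

[18] V. Lisý, V. Kovařík, M. Lanctot, and B. Bošanský, "Convergence of Monte Carlo tree search in simultaneous move games," in *Advances in Neural Information Processing Systems*, 2013.

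[19] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, vol. 63, pp. 1026–1043, 2015.

[20] M. Saks and A. Wigderson, "Probabilistic Boolean decision trees and the complexity of evaluating game trees," in *Proc. IEEE Symp. on Foundations of Computer Science*, 1986, pp. 29–38.

[21] Y. Sun, G. Wang, and J. Blanchet, "Optimal quantum speedups for repeatedly nested expectation estimation," arXiv:2602.08120, 2026.

[22] Y. Syed and G. Wang, "Optimal randomized multilevel Monte Carlo for repeatedly nested expectations," in *Proc. Int. Conf. on Machine Learning*, 2023.

[23] R. Vershynin, *High-Dimensional Probability*, 1st ed. Cambridge University Press, 2018.

[24] J. Zimmert and Y. Seldin, "Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits," *J. Machine Learning Research*, vol. 22, 2021.
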